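# The optimal first step in quantile regression with a generated dependent variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the constant slopes of a linear quantile regression can be estimated when the other coefficients are unknown functions of the quantile level. Suppose that a shift by $\delta$ moves the error density by order $\delta^\alpha$ in Hellinger distance, where $0<\alpha\le1$. A known density gives the rate $n^{-1/(2\alpha)}$. For an unknown one, we show that the minimax rate is $n^{-3/(4\alpha+2)}$, with no logarithmic factor. We also find the exact rate over shrinking Hellinger neighbourhoods of any such model. The lower bounds hold for every $\alpha$ when a covariate with a varying slope has a bounded density, and for $\alpha>1/4$ in general. One estimator attains these rates without knowing $\alpha$. It converges faster than $n^{-1/2}$ whenever the Fisher information is infinite, and the second step then behaves as if the constant slopes were known. When the information is finite, it is asymptotically normal, and efficient under a linearity condition on the design.

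## 1 Introduction

When some slopes of a quantile regression (Koenker & Bassett, 1978) are constant, they can be estimated first and removed from the dependent variable. Bhattacharya (2020) derives the limit distribution of the resulting generated quantile regression (GQR) estimator. Her simulations show that its ranking against ordinary quantile regression depends on the noise added by the first step, and she leaves the optimal first step as an open problem. She also observes that the estimator of Smith (1994) would remove this noise altogether, but only when the density is bounded away from zero at an endpoint.

Two parts of the problem are classical. With independent errors and finite Fisher information, ignorance of the error density costs nothing asymptotically (Stone, 1975; Bickel, 1982; Koul & Susarla, 1983). Quantile-based procedures for this case are studied by Zou & Yuan (2008) and Zhao & Xiao (2014). With a known nonregular density, the rate is governed by the Hellinger distance between its translates (Le Cam, 1973; Ibragimov & Has'minskii, 1981). Much less is known when the density is both unknown and nonregular. This case is common in quantile models, since any jump in the density makes the information infinite.

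This paper finds the rate in that case. Say that a model has index $\alpha$ if a shift by $\delta$ moves its error density by order $\delta^\alpha$ in Hellinger distance. Suppose that the density is known only to lie within Hellinger distance $r\ge(\log n/n)^{1/2}$ of a given one. Under the conditions of Theorem 1, the minimax rate for the constant slopes is

$$
n^{-1/2}\,\min\{r,\ n^{-\alpha/(2\alpha+1)}\}^{1/\alpha-1}. \tag{1.1}
$$

Prior knowledge is therefore irrelevant to the rate only when $\alpha=1$. With no prior knowledge, (1.1) equals $n^{-3/(4\alpha+2)}$. At $\alpha=1/2$, the index of a jump, this is $n^{-3/4}$, against $n^{-1/2}$ for least squares and $n^{-1}$ for a known density. Our estimator attains (1.1), and it also attains Smith's rate up to a logarithm whenever the support has a sharp endpoint.

The closest earlier work concerns independent errors. Stone (1975) obtains an error $o_{\mathbb P}(n^{-1/2})$, without a rate, for a symmetric location model with infinite information. Gupta, Lee & Price (2023) give bounds in that model in terms of the information of a smoothed density, for bandwidths down to order $n^{-1/13}$. The critical bandwidth found here is $n^{-1/(2\alpha+1)}$. Kao, Xu & Zhang (2024), Compton & Valiant (2025) and Compton & Schramm (2026) approach the known-density rate under endpoint or shape restrictions. Compton & Valiant also use random step densities to show that this rate can be polynomially out of reach, but do not determine the attainable one. The Hellinger bounds of Baraud, Birgé & Sart (2017) allow unknown nonregular errors, but a Hellinger bound alone would give only $n^{-1/(2\alpha+1)}$ here. The rate $n^{-3/4}$ has a Gaussian analogue in the estimation of a lag between noisy Brownian motions (Koike, 2017).

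Several ingredients are borrowed. Adding noise to smooth the score follows Gupta, Lee & Price (2023), centring the regressors follows Robinson (1988), and weighting candidates by description length follows Barron & Cover (1991). The lower bound uses random signs as in Ingster (1993). The neighbourhood formulation is that of Balakrishnan, Kennedy & Wasserman (2023). The main new steps are a rule that selects an estimating equation at no logarithmic cost, and a lower bound in which a quantile-varying slope conceals the fine structure of the density.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The remaining proofs are in the Appendices.

## 2 Quantile regression with constant slopes

Let $X=(Z,W)$, where $Z\in\mathbb R^p$ has constant slopes and $W\in\mathbb R^d$ has first entry 1. The model is

$$
Y=Z'\theta_0+W'\beta(U),\qquad U\mid X\sim\mathcal U[0,1]. \tag{2.1}
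$$

The generated dependent variable is $Y(t)=Y-Z't$. The error $\varepsilon=Y(\theta_0)$ has conditional density $f(\cdot\mid W)$. Put $m(W)=\mathbb E[Z\mid W]$, $V=Z-m(W)$ and

$$
d_H^2(f,g)=\mathbb E\int\Big(\sqrt{f(y\mid W)}-\sqrt{g(y\mid W)}\Big)^2dy .
$$

A superscript $(i)$ denotes the $i$th derivative in $y$. Let $\kappa$ be the density proportional to $\{(v-\sin v)/v^3\}^2$. For a conditional density $g$, let $g_h$ be its convolution in $y$ with $\kappa(\cdot/h)/h$.

**First step: Estimation of $\theta_0$.** The construction uses a small constant $c_0\le1$ and a large constant $C_1$, depending only on $p$ and on the bound $\lambda$ of Assumption 1 below. The parameter lies in a known ball $\Theta$. Let $\bar h\ge1$ be a power of two with $c_0\bar h\ge\operatorname{diam}\Theta$. A *bandwidth* is a number $h=2^{-j}\le\bar h$ with $j\in\mathbb Z$.

We use a countable dictionary $\mathcal G$ of conditional densities, constructed in Appendix 2. It may also contain one guess $f^\circ$ supplied by the user. A *probe* is a bandwidth $h$ together with a function $\psi$ of one of two kinds:

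- a score probe, $\psi(y,w)=h\,g_h^{(1)}(y\mid w)/g_h(y\mid w)$ with $g\in\mathcal G$;
- an endpoint probe, $\psi(y,w)=\operatorname{arccot}(y/h-w'z)-c\pi$ with $z\in\mathbb Z^d$ and $c\in\{0,1\}$, where arccot takes values in $(0,\pi)$.

Each $g\in\mathcal G$ has its own label, a finite string of integers. A probe is labelled by its kind, by $j$, and by $(z,c)$ or the label of $g$. The *weight* of a label $(z_1,\dots,z_l)$ is $K=3\sum_i\log(2+|z_i|)$. Since $\sum_{z\in\mathbb Z}(2+|z|)^{-3}<1/2$, the sum of $e^{-K}$ over all probes is at most 1.

Split the sample into halves of size $N=\lfloor n/2\rfloor$. Within each half, let $\widehat Z_i=Z_i-\sum_kP_{ik}Z_k$ be the residual from a leave-one-out regression of $Z$ on $W$. Draw independent $\zeta_i$ from $\kappa$. For each probe, put $e_i(t)=Y_i(t)+h\zeta_i$, $\nu=C_1\{(K+\log N)/N\}^{1/2}$ and

$$
G(t)=\frac1N\sum_i\widehat Z_i\,\psi(e_i(t),W_i),\qquad
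S(t)=\Big\{\frac1N\sum_i\psi(e_i(t),W_i)^2\Big\}^{1/2}+\nu,
$$

$$
A(t)=-\frac1N\sum_i\psi^{(1)}(e_i(t),W_i)-\frac{\nu S(t)}h .
$$

Here $G$ is an estimating function, $S$ bounds its noise from above, and $A$ estimates its slope from below. Write $\partial G$ for the Jacobian of $G$. The estimator has three stages.

1. On the first half, form $\mathcal C=\{t\in\Theta:\|G(t)\|\le\nu S(t)\text{ for every probe}\}$ and pick $\bar\theta\in\mathcal C$.

2. For each probe, still on the first half, let $A_*=\inf_{\mathcal C}A$ and $S^*=\sup_{\mathcal C}S$. Let $B$ be the closed ball with centre $\bar\theta$ and radius $c_0h/2$. Call the probe *admissible* if
$$
\operatorname{diam}\mathcal C\le\frac{c_0h}4,\qquad \lambda hA_*\ge8\nu S^*,\qquad \inf_{t\in B,\,\|x\|=1}x'\partial G(t)x\ge\frac{\lambda A_*}2. \tag{2.2}
$$
Select an admissible probe with the largest $A_*/S^*$.

3. With the selected probe, let $\check\theta$ minimise $\|G(t)\|$ over $B$, computing $G$ on the second half.

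Only finitely many probes are admissible, because $hA_*$ is bounded above and $S^*\ge\nu$. Set $\check\theta=0$ if $\mathcal C$ is empty or no probe is admissible. Finally, exchange the two halves and let $\widehat\theta$ be the average of the two estimates.

**Second step: Estimation of the quantile parameter.** With $\rho_\tau(u)=(\tau-\mathbb I(u<0))u$, the GQR estimator is $\widehat\beta(\tau)=\widehat\beta(\tau;\widehat\theta)$, where

$$
\widehat\beta(\tau;t)=\arg\min_b\sum_{i=1}^n\rho_\tau\big(Y_i(t)-W_i'b\big).
$$

### 2.1 Motivating examples

**Bounded coefficient curves.** The simulations of Bhattacharya (2020) use $Y=X_1+e^U+2U^2X_2$ with independent uniform covariates. Here $Z=X_1$ and $W=(1,X_2)'$. The three first steps compared there all add substantially to the variance of the intercept.

**Bid homogenisation.** In first-price auctions, covariates with constant slopes are commonly removed from the bids by least squares (Haile, Hong & Shum, 2003). A quantile regression can then be fitted to the remainder.

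## 3 Asymptotic analysis

We work under the following conditions.

**Assumption 1 (Model).** *The $(Y_i,X_i)$ are i.i.d. from (2.1), and $\theta_0$ lies in a known closed ball $\Theta$ centred at 0. We have $\|Z\|\le1$, $W$ lies in a known compact set $\mathcal W$ of vectors with first entry 1, and $\mathbb E[WW']$ is nonsingular. For each $w\in\mathcal W$, $w'\beta(\cdot)$ is the quantile function of a law with Lebesgue density $f(\cdot\mid w)$. The smallest eigenvalue of $\operatorname{Var}(Z\mid W)$ is almost surely at least a known $\lambda\in(0,1]$.*

**Assumption 2 (Centring).** *The matrix $P$ depends only on $W_1,\dots,W_N$ and has zero diagonal. Its operator norm is at most 3 with probability tending to one, and*

$$
\max_i\sum_kP_{ik}^2=o_{\mathbb P}(1),\qquad \sum_i\Big\|m(W_i)-\sum_kP_{ik}m(W_k)\Big\|^2=o_{\mathbb P}(1).
$$

**Assumption 3 (Second step).** *The density $f(y\mid w)$ is continuous in $y$ at $w'\beta(\tau)$ and is bounded on $\{|y-w'\beta(\tau)|\le c\}$ for some $c>0$. The matrix $H(\tau)=\mathbb E[f(W'\beta(\tau)\mid W)WW']$ is nonsingular.*

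Assumption 1 places no smoothness or moment condition on $f$, and any bounded $Z$ can be rescaled to satisfy it. Assumption 2 concerns only the design. If $\Pi$ is the projection matrix of a series regression on $W$, take $P_{ik}=\Pi_{ik}/(1-\Pi_{ii})$ for $k\ne i$. The assumption then holds if $\max_i\Pi_{ii}=o_{\mathbb P}(1)$ and the series approximates $m$ with $L^2$ error $o(N^{-1/2})$. This covers linear $m$ and finitely supported $W$. Piecewise polynomials cover Hölder smoothness above $(d-1)/2$ when the nonconstant entries of $W$ have a density bounded above and below on a cube. Assumption 3 is used only for the second step.

Let $I(w)=\int (f^{(1)})^2/f\,dy$ be the Fisher information of $f(\cdot\mid w)$, taken to be infinite if this density is not absolutely continuous. Put $I=\mathbb E I(W)$. When $I<\infty$, put $s=f^{(1)}/f$ and $\mathcal I=\mathbb E[I(W)VV']$. Define $s_h$, $I_h(w)$ and $I_h$ from $f_h$ in the same way. Fisher information is convex and lower semicontinuous (Huber, 1981, Section 4.4). Hence $0<I_h\le I$, and $I_h\to I$ as $h\to0$, whether or not $I$ is finite.

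For $0<\alpha\le1$ and an integer $L\ge2$, let $\mathcal B(\alpha,L)$ be the set of curves $\beta$ allowed by Assumption 1 such that

- (B1) $|w'\beta(\tau)|\le L$ for all $\tau$ and $w\in\mathcal W$;
- (B2) $w'\{\beta(\tau_2)-\beta(\tau_1)\}\le L\,\tilde w'\{\beta(\tau_2)-\beta(\tau_1)\}$ for all $\tau_1<\tau_2$ and $w,\tilde w\in\mathcal W$;
- (B3) $L^{-1}\delta^\alpha\le d_H(f,f(\cdot+\delta))\le L\delta^\alpha$ for $0<\delta\le1$.

Condition (B2) bounds the heteroskedasticity, and (B3) says that the index is $\alpha$. The density may vanish, jump or be unbounded. For large $L$ the class contains the location model with density proportional to $y^{2\alpha-1}(1-y)^3$ on $(0,1)$ if $\alpha<1$, and to $y^3(1-y)^3$ if $\alpha=1$.

The accuracy with which the dictionary describes $f$ is measured by

$$
r_n^2=\inf_{g\in\mathcal G}\Big\{d_H^2(f,g)+\frac{K(g)+\log n}{n}\Big\}.
$$

**Heuristics.** A shift by $h$ moves $f_h$ by about $h\sqrt{I_h}$, which is of order $h^\alpha$ under (B3). An approximation to $f$ with error $r_n$ therefore gives a usable score down to the bandwidth $h\asymp r_n^{1/\alpha}$. Because $Z$ is centred given $W$, an imperfect score still gives an unbiased estimating equation. Its root has error $(nI_h)^{-1/2}\asymp n^{-1/2}r_n^{1/\alpha-1}$. A histogram whose $k$ cells are bounded by quantile hyperplanes gives $r_n^2\lesssim k^{-2\alpha}+k/n$, whatever the dimension of $W$.

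For the converse, (B3) forces $f$ to be rough at all finer scales, and this roughness must be shown to be useless. Giving it random signs hides it from single observations. Randomly tilting the quantile hyperplanes largely hides it from pairs as well.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) There is $C_2=C_2(p,\lambda)$ with the following property. Let $h_n\ge2^{-n}$ be a bandwidth such that $h\sqrt{I_h}\ge C_2r_n$ for all bandwidths $h\ge h_n$. Then*

$$
\widehat\theta-\theta_0=O_{\mathbb P}\big((nI_{h_n})^{-1/2}\big),
$$

*uniformly over $(\theta_0,\beta,h_n)$ satisfying this condition.*

*(ii) Suppose that, for some $b\in\mathbb R^d$, $c>0$ and $\alpha\in(0,1)$, the variable $\varepsilon-W'b$ has constant sign and $\mathbb P(|\varepsilon-W'b|\le h)\ge ch^{2\alpha}$ for small $h$. Then*

$$
\widehat\theta-\theta_0=O_{\mathbb P}\big(n^{-1/(2\alpha)}(\log n)^{(1-\alpha)/(2\alpha)}\big).
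$$

*(iii) If $I<\infty$, then $\sqrt n(\widehat\theta-\theta_0)=-\mathcal I^{-1}n^{-1/2}\sum_{i=1}^nV_i\,s(\varepsilon_i,W_i)+o_{\mathbb P}(1)$.*

**Proposition 2.** *Under Assumption 1, $r_n\to0$ for every fixed $f$. Uniformly over $\mathcal B(\alpha,L)$, we have $r_n\le Cn^{-\alpha/(2\alpha+1)}$ and $h\sqrt{I_h}\ge ch^\alpha$ for all $h\le\bar h$.*

For a curve $\beta^\circ$ with density $f^\circ$, and a radius $r\ge(\log n/n)^{1/2}$ that may depend on $n$, put

$$
\mathcal B_r(\beta^\circ;\alpha,L)=\{\beta\in\mathcal B(\alpha,L):d_H(f,f^\circ)\le r\},\qquad \varrho_n=\min\{r,\ n^{-\alpha/(2\alpha+1)}\}.
$$

**Proposition 3.** *Let Assumption 1 hold. Suppose that some entry of $W$ has a bounded Lebesgue density, or that $\alpha>1/4$. For every $L^\circ$ there are $L$ and $c>0$ such that, for all large $n$ and all $\beta^\circ\in\mathcal B(\alpha,L^\circ)$,*

$$
\inf_{\widetilde\theta}\ \sup_{\theta_0\in\Theta,\ \beta\in\mathcal B_r(\beta^\circ;\alpha,L)}\mathbb P\big(\|\widetilde\theta-\theta_0\|\ge c\,n^{-1/2}\varrho_n^{1/\alpha-1}\big)\ge\frac13 .
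$$

*The infimum is over all estimators, including randomised ones and those that use the law of $X$.*

**Proofs of Propositions 1–3**: See Appendix 1.

These Propositions give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\alpha\le1$.*

*(i) For every $L$, uniformly over $\Theta\times\mathcal B(\alpha,L)$,*

$$
\widehat\theta-\theta_0=O_{\mathbb P}\big(n^{-3/(4\alpha+2)}\big).
$$

*(ii) Let $\beta^\circ\in\mathcal B(\alpha,L^\circ)$, and use $f^\circ$ as the guess. For every $L$, uniformly over $\Theta\times\mathcal B_r(\beta^\circ;\alpha,L)$,*

$$
\widehat\theta-\theta_0=O_{\mathbb P}\big(n^{-1/2}\varrho_n^{1/\alpha-1}\big).
$$

*(iii) If some entry of $W$ has a bounded density, or if $\alpha>1/4$, both rates are minimax for all sufficiently large $L$.*

**Proof of Theorem 1.** In case (i), take $r=\sqrt2$. The neighbourhood is then the whole class, and $n^{-1/2}\varrho_n^{1/\alpha-1}=n^{-3/(4\alpha+2)}$. In both cases $r_n\le C\varrho_n$, by Proposition 2 and, in case (ii), because the guess has bounded weight. By Proposition 2 again, the condition of Proposition 1(i) holds for some $h_n\asymp\varrho_n^{1/\alpha}$, and $(nI_{h_n})^{-1/2}\le Cn^{-1/2}h_n^{1-\alpha}$. This proves (i) and (ii). Part (iii) follows from Proposition 3, since the classes increase with $L$. $\square$

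The next Theorem holds for every $\beta$, with no index condition. Put $J(\tau)=\tau(1-\tau)\mathbb E[WW']$ and $D(\tau)=-\mathbb E[f(W'\beta(\tau)\mid W)WZ']$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\beta$.*

*(i) If $I=\infty$, then $\sqrt n(\widehat\theta-\theta_0)\to0$ in probability, uniformly in $\theta_0$. If $I<\infty$, no estimator has this property.*

*(ii) If $I<\infty$, then $\sqrt n(\widehat\theta-\theta_0)\overset d\to\mathcal N(0,\mathcal I^{-1})$. When $m$ is linear, this is the semiparametric efficiency bound for $\theta_0$ in (2.1).*

*(iii) Let Assumption 3 also hold, and set $\mathcal I^{-1}=0$ when $I=\infty$. Then*

$$
\sqrt n\big(\widehat\beta(\tau)-\beta(\tau)\big)\overset d\to\mathcal N\Big(0,\ H(\tau)^{-1}\big[J(\tau)+D(\tau)\mathcal I^{-1}D(\tau)'\big]H(\tau)^{-1}\Big).
$$

*If $I=\infty$, then moreover $\widehat\beta(\tau)=\widehat\beta(\tau;\theta_0)+o_{\mathbb P}(n^{-1/2})$.*

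**Proof of Theorem 2.** (i) Since $r_n\to0$, every fixed bandwidth eventually satisfies the condition of Proposition 1(i). So does some sequence $h_n\to0$, and then $I_{h_n}\to\infty$ if $I=\infty$. If $I<\infty$, the squared Hellinger distance between the laws of the sample at $\theta_0$ and $\theta_0+t$ is at most $n\|t\|^2I/4$. Points a small multiple of $n^{-1/2}$ apart therefore cannot be distinguished consistently.

(ii) The limit follows from Proposition 1(iii). If $m(w)=\Gamma w$, the submodel $(\theta_0+t,\ \beta(\cdot)-\Gamma't)$ has score $-Vs$ and information $\mathcal I$. This score is orthogonal to every score for $\beta$, since the latter are functions of $(\varepsilon,W)$. It is therefore the efficient score.

(iii) Let $u_i=\varepsilon_i-W_i'\beta(\tau)$. For fixed $(\gamma,t)$, the identity of Knight (1998) and Assumption 3 give

$$
\sum_i\Big\{\rho_\tau\Big(u_i-\frac{W_i'\gamma+Z_i't}{\sqrt n}\Big)-\rho_\tau(u_i)\Big\}
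=\sum_i\frac{W_i'\gamma+Z_i't}{\sqrt n}\{\mathbb I(U_i\le\tau)-\tau\}
+\frac12\mathbb E\big[f(W'\beta(\tau)\mid W)(W'\gamma+Z't)^2\big]+o_{\mathbb P}(1).
$$

By convexity this holds uniformly on compact sets, and the minimisers in $\gamma$ of the two sides differ by $o_{\mathbb P}(1)$ (Hjort & Pollard, 2011). Taking $t=\sqrt n(\widehat\theta-\theta_0)$ gives the expansion of Bhattacharya (2020) under the present conditions:

$$
\sqrt n(\widehat\beta(\tau)-\beta(\tau))=H(\tau)^{-1}\Big[\frac1{\sqrt n}\sum_iW_i\{\tau-\mathbb I(U_i\le\tau)\}+D(\tau)\sqrt n(\widehat\theta-\theta_0)\Big]+o_{\mathbb P}(1).
$$

Now apply part (i) or Proposition 1(iii). The two influence functions are uncorrelated because $\mathbb E[V\mid W,U]=0$. $\square$

**Remark 1.** The estimator does not use $\alpha$, $L$ or $r$, nor whether $I$ is finite. A wrong guess does not affect Theorem 1(i) or Theorem 2.

**Remark 2.** The lower bound holds around every $\beta^\circ$ of index $\alpha$. Around uniform errors, for instance, the minimax rate is $r/\sqrt n$ for $(\log n/n)^{1/2}\le r\le n^{-1/4}$. The rate $n^{-1}$ is thus not stable under small Hellinger perturbations, even those that preserve the index.

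## 4 Examples revisited

### 4.1 Bounded coefficient curves

In the simulation design of Section 2.1, $m$ is constant and the density is bounded below on its support. Proposition 1(ii) applies with $\alpha=1/2$ and gives $\widehat\theta-\theta_0=O_{\mathbb P}(\sqrt{\log n}/n)$. By Theorem 2, GQR with this first step has the asymptotic variance of the infeasible estimator at every quantile.

For the intercept at $\tau=0.2$, Bhattacharya (2020, Section 5.2) reports an infeasible asymptotic standard error of 7.19, against 9.51 for ordinary quantile regression. Her three first steps give bootstrap values between 12.55 and 13.82 at $n=1000$.

### 4.2 Bid homogenisation

Consider symmetric risk-neutral bidders with bounded independent private values and a fixed number $k\ge2$ of bidders. Suppose that the bids satisfy Assumptions 1 and 2. Let $F_B$ and $f_B$ be their conditional distribution function and density. In equilibrium a bid $b$ corresponds to the value $b+F_B(b)/\{(k-1)f_B(b)\}$ (Guerre, Perrigne & Vuong, 2000).

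Bounded values therefore force $f_B\ge cF_B$ on the support, so Proposition 1(ii) applies at the upper endpoint with $\alpha=1/2$. Homogenisation can thus be carried out at no asymptotic cost to the second step.

## 5 Conclusion

The constant slopes of a quantile regression can be estimated faster than $n^{-1/2}$ exactly when the Fisher information is infinite. Formula (1.1) gives the size of the gain in terms of the Hellinger index and of prior knowledge about the density.

Some questions remain. The estimator searches over exponentially many probes, so it establishes what is statistically possible and is not a practical algorithm. For $\alpha\le1/4$, the lower bound requires a continuous entry of $W$, and we do not claim that the rate is sharp otherwise. Efficiency in the regular case is proved only for linear $m$. Nonlinear first steps, such as the Box–Cox transformation, are not covered.

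## Appendix 1. Proof section

**Notations.** The constants $c$ and $C$ may change from line to line. In Lemmas 1–3 and Proposition 1(i) they depend only on $p$ and $\lambda$. Elsewhere they may also depend on the design and on the constants in the hypotheses.

For a probe, put $e=\varepsilon+h\zeta$, $e(t)=e-Z'(t-\theta_0)$, $\sigma^2=\mathbb E\psi(e,W)^2$ and

$$
\bar\psi(y,w)=\int\frac{|\psi(y+hv,w)|}{(1+|v|)^6}\,dv,
$$

$$
a(v,w)=-\mathbb E[\psi^{(1)}(e-v,w)\mid W=w]=\int\psi(y-v,w)f_h^{(1)}(y\mid w)\,dy .
$$

Let $\bar G(t)=\mathbb E[V\psi(e(t),W)]$ and $\bar A(t)=\mathbb E\,a(Z'(t-\theta_0),W)$. Since $e$ and $Z$ are independent given $W$,

$$
\bar G(\theta_0)=0,\qquad \partial\bar G(t)=\mathbb E[VZ'a(Z'(t-\theta_0),W)]. \tag{A1.1}
$$

Let $\Omega$ be the event that $\|P\|\le3$ and the last sum in Assumption 2 is at most 1. Let $\Delta$ be the supremum over $\|t-\theta_0\|\le h$ of

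$$
\|G-\bar G\|+h\|\partial G-\partial\bar G\|+h\Big|\frac1N\sum_i\psi^{(1)}(e_i(t),W_i)+\bar A(t)\Big|+\Big|\frac1N\sum_i\psi(e_i(t),W_i)^2-\mathbb E\psi(e(t),W)^2\Big| .
$$

Lemmas 1, 2 and 4 are proved in Appendix 2.

**Lemma 1.** *(i) Every probe satisfies $\bar\psi\le C$ and $\mathbb E\bar\psi(e,W)^2\le C\sigma^2$. Also $h^i|\psi^{(i)}(y+v,w)|\le C\bar\psi(y,w)$ for $|v|\le h$ and $0\le i\le p+1$.*

*(ii) The score probe of $g$ satisfies $\mathbb E\{\psi(e,W)-hs_h(e,W)\}^2\le Cd_H^2(f,g)$.*

**Lemma 2.** *(i) For $q\ge2$, $(\mathbb E[\Delta^q\mathbb I_\Omega])^{1/q}\le C(\sigma\sqrt{q/N}+q/N)$.*

*(ii) If $\xi_i=\xi(\varepsilon_i,W_i,\zeta_i)$, then $\mathbb E[\|\sum_i\widehat Z_i\xi_i\|^2\mathbb I_\Omega]\le CN\,\mathbb E\xi_1^2$.*

Let $\mathcal E$ be the event that, in both halves, $\Omega$ holds and $\Delta\le\nu(\sigma+\nu)/2$ for every probe. Apply Markov's inequality with $q=K+\log N$ and sum over probes. For $C_1$ large, this gives $\mathbb P(\mathcal E^c)\le2\mathbb P(\Omega^c)+2/N$, which tends to zero uniformly in $(\theta_0,\beta)$. On $\mathcal E$, every probe satisfies

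$$
S(\theta_0)\ge\max(\sigma,\nu),\qquad \sup_{\|t-\theta_0\|\le h}S(t)\le C(\sigma+\nu),\qquad A(\theta_0)\le\bar A(\theta_0). \tag{A1.2}
$$

Indeed, if $\sigma>S(\theta_0)$, then $\sigma^2-(S(\theta_0)-\nu)^2>\nu\sigma\ge\nu(\sigma+\nu)/2$, which is impossible on $\mathcal E$. The second bound follows from Lemma 1(i), and the third from the first. The first bound and (A1.1) also give $\theta_0\in\mathcal C$.

Call a probe *good* if there is a function $a_+(w)\ge0$, with mean $\bar a=\mathbb Ea_+(W)$, such that

$$
\mathbb E\sup_{|v|\le c_0h}|a(v,W)-a_+(W)|\le\frac{\lambda\bar a}8,\qquad h\bar a\ge M\nu(\sigma+\nu). \tag{A1.3}
$$

Here $M=M(p,\lambda)$ is a large constant, chosen after $c_0$.

**Lemma 3.** *Suppose that there is a good probe at every bandwidth $h\ge h_n$. On $\mathcal E$, we then have $\operatorname{diam}\mathcal C\le c_0h_n/4$, and any good probe at $h_n$ is admissible. With $\sigma,\nu,\bar a$ referring to that probe, $\widehat\theta-\theta_0=O_{\mathbb P}\{(\sigma+\nu)/(\bar a\sqrt N)\}$ uniformly. The same holds for $\check\theta$.*

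**Proof of Lemma 3.** Work on $\mathcal E$. Since $\|V\|\le2$ and $\mathbb E[VZ'\mid W]=\operatorname{Var}(Z\mid W)$, a good probe satisfies

$$
x'\partial\bar G(t)x\ge\tfrac34\lambda\bar a,\qquad |\bar A(t)-\bar a|\le\tfrac18\bar a\qquad(\|x\|=1,\ \|t-\theta_0\|\le c_0h). \tag{A1.4}
$$

Take $t\in\mathcal C$, and let $h$ be the smallest bandwidth with $h\ge\max(h_n,\|t-\theta_0\|/c_0)$. The good probe at $h$ gives

$$
\tfrac34\lambda\bar a\|t-\theta_0\|\le\|\bar G(t)\|\le\nu S(t)+\Delta\le Ch\bar a/M .
$$

For large $M$ this yields $\|t-\theta_0\|\le c_0h/8$. Minimality of $h$ then forces $h=h_n$, which bounds the diameter.

For a good probe at $h_n$, both $\mathcal C$ and $B$ lie within $c_0h_n$ of $\theta_0$. On these sets, (A1.2)–(A1.4) give $|A(t)-\bar a|\le\bar a/4$ and $x'\partial G(t)x\ge5\lambda\bar a/8$ for large $M$. Hence (2.2) holds, and $A_*/S^*\ge c\bar a/(\sigma+\nu)$. The selected probe has at least this ratio.

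For the selected probe, write $G_2$ for $G$ on the second half. On $B$,

$$
\|\partial G_2-\partial G\|\le\nu(\sigma+\nu)/h\le2\nu S^*/h\le\lambda A_*/4 .
$$

Thus $x'\partial G_2x\ge\lambda A_*/4$ on the convex set $B$, which contains $\theta_0$. Since $\|G_2(\check\theta)\|\le\|G_2(\theta_0)\|$,

$$
\|\check\theta-\theta_0\|\le\frac{8\|G_2(\theta_0)\|}{\lambda A_*}.
$$

The selection used only the first half. Lemma 2(ii), applied conditionally on that half, gives $G_2(\theta_0)=O_{\mathbb P}(\sigma/\sqrt N)$. Finally $\sigma\le S^*$ by (A1.2). The same argument applies with the halves exchanged. $\square$

**Proof of Proposition 1(i).** Choose $g$ attaining $r_n^2$ within a factor 2. Its score probes with $h\ge h_n$ have $\nu\le Cr_n$. Take $a_+(w)=hI_h(w)$, so that $\bar a=hI_h$ and

$$
a(v,w)-a_+(w)=\int\{\psi(y-v,w)-hs_h(y,w)\}\,s_h(y,w)f_h(y\mid w)\,dy .
$$

For large $C_2$, Lemma 1(ii) gives $\sigma+\nu\le2h\sqrt{I_h}$. By Lemma 1 and the Cauchy–Schwarz inequality, the expectation in (A1.3) is at most

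$$
C\sqrt{I_h}\,\{c_0\sigma+d_H(f,g)\}\le C(c_0+1/C_2)\,\bar a .
$$

Also $\nu(\sigma+\nu)\le Ch\bar a/C_2$. The probes are therefore good when $c_0$ is small and $C_2$ is large. Apply Lemma 3. $\square$

**Proof of Proposition 1(ii).** By symmetry, suppose that $\varepsilon\ge W'b$. For a bandwidth $h$, take $\psi=\operatorname{arccot}(y/h-w'z)$ with $z=\lfloor b/h\rfloor$. Then $x=\varepsilon/h-W'z\ge-C$. Since $\mathbb P(|\zeta|>v)\le Cv^{-3}$, integration over $\zeta$ gives

$$
\mathbb E_\zeta\operatorname{arccot}^2(x+\zeta)\le\frac C{1+x^2}\le C\,\mathbb E_\zeta\frac1{1+(x+\zeta)^2}.
$$

Put $F=\mathbb E\{1+(x+\zeta)^2\}^{-1}$ and $a_+(w)=a(0,w)$. Then $h\bar a=F$, $\sigma^2\le CF$ and $F\ge c\,\mathbb P(\varepsilon-W'b\le h)$.

The function $\log(1+x^2)$ is 1-Lipschitz, so $|a(v,w)-a_+(w)|\le(\exp(c_0)-1)a_+(w)$ for $|v|\le c_0h$. This gives the first part of (A1.3) for small $c_0$.

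Take $h_n$ to be a large multiple of $(\log n/n)^{1/(2\alpha)}$, rounded to a bandwidth. For $h\ge h_n$ we have $\nu^2\le C\log n/n$ and $F\ge ch_n^{2\alpha}$, so the second part of (A1.3) holds. Lemma 3 gives an error $O_{\mathbb P}(h_n/\sqrt{NF})=O_{\mathbb P}(n^{-1/2}h_n^{1-\alpha})$. $\square$

**Proof of Proposition 1(iii).** Fix a bandwidth $h$, and then $g\in\mathcal G$ close to $f$. As in part (i), the score probes of $g$ at bandwidths from $h$ to $\bar h$ are good for large $n$. Since $h$ is arbitrary, Lemma 3 gives $\operatorname{diam}\mathcal C=o_{\mathbb P}(1)$. It also gives $\check\theta-\theta_0=O_{\mathbb P}(N^{-1/2})$.

The fixed probe $(g,h)$ is admissible with probability tending to one, and its ratio $A_*/S^*$ converges to $\mathbb E[\psi s_h]/\sigma$. By Lemma 1(ii), this limit can be made arbitrarily close to $\sqrt{I_h}$, and hence to $\sqrt I$.

From now on consider the selected probe, and take expectations conditionally on the first half. By (A1.2) and integration by parts,

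$$
\sqrt I-o_{\mathbb P}(1)\le\frac{A_*}{S^*}\le\frac{\bar A(\theta_0)}\sigma=\frac{\mathbb E[\psi(e,W)s(\varepsilon,W)]}\sigma\le\sqrt I .
$$

Therefore $u=\sqrt I\,\psi(e,W)/\sigma$ satisfies $\mathbb E\{u-s(\varepsilon,W)\}^2=o_{\mathbb P}(1)$.

Admissibility gives $h\sigma\sqrt I\ge hA_*\ge\nu\max(\sigma,\nu)$. Since $N\nu^2\ge\log N$, both $h\sqrt N$ and $h\sigma N$ diverge. Lemma 2(i) with $q=2$ then gives $\partial G_2-\partial\bar G=o_{\mathbb P}(\sigma)$ uniformly on $B$. Moreover $\partial\bar G(t)=\mathbb E[VZ'\psi(e(t),W)s(\varepsilon,W)]$. By Lemma 1(i), replacing $e(t)$ by $e$ changes this by at most $C\sigma\|t-\theta_0\|/h$. Hence

$$
(\sqrt I/\sigma)\,\partial G_2(t)=\mathcal I+o_{\mathbb P}(1)
$$

uniformly over $\|t-\theta_0\|\le R/\sqrt N$, for each fixed $R$.

Write $s_i=s(\varepsilon_i,W_i)$. Lemma 2(ii), applied to $u-s$, gives

$$
(\sqrt I/\sigma)\,G_2(\theta_0)=\frac1N\sum_i\widehat Z_is_i+o_{\mathbb P}(N^{-1/2}).
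$$

In vector notation, $\widehat Z=V-PV+(m-Pm)$. The last term contributes $o_{\mathbb P}(N^{-1/2})$ by the Cauchy–Schwarz inequality. The $s_i$ are independent and centred given the covariates. So, given the $W_i$, the second moment of $\sum_i(PV)_is_i$ is at most $C\sum_iI(W_i)\sum_kP_{ik}^2=o_{\mathbb P}(N)$. Thus $\widehat Z_i$ may be replaced by $V_i$.

Put $t_1=\theta_0-\mathcal I^{-1}N^{-1}\sum_iV_is_i$. The set $B$ contains the ball of radius $c_0h/4$ about $\theta_0$, so it contains $t_1$ with probability tending to one. Then $\|G_2(\check\theta)\|\le\|G_2(t_1)\|=o_{\mathbb P}(\sigma N^{-1/2})$, and $\check\theta=t_1+o_{\mathbb P}(N^{-1/2})$. Averaging over the two halves finishes the proof. $\square$

**Lemma 4.** *Let $\beta\in\mathcal B(\alpha,L)$, and let $k\ge1$ be an integer.*

*(i) Some $g\in\mathcal G$ has $K(g)\le Ck$ and $d_H(f,g)\le Ck^{-\alpha}$.*

*(ii) There is a curve $\tilde\beta$ satisfying (B1) and (B2) with $C$ in place of $L$, whose density $\tilde f$ has $d_H(f,\tilde f)\le Ck^{-\alpha}$ and Fisher information at most $Ck^{2-2\alpha}$ at every $w$.*

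**Proof of Proposition 2.** The dictionary is dense for $d_H$, so $r_n\to0$. The bound on $r_n$ follows from Lemma 4(i) with $k\asymp n^{1/(2\alpha+1)}$.

Since $L\ge2$, the upper bound in (B3) holds for every $\delta>0$. Convexity of $d_H^2$ and $\int v^2\kappa(v)dv<\infty$ then give $d_H(f,f_h)\le Ch^\alpha$. For a large constant $R$ and $h\le1/R$,

$$
\tfrac12Rh\sqrt{I_h}\ge d_H\big(f_h,f_h(\cdot+Rh)\big)\ge L^{-1}(Rh)^\alpha-2Ch^\alpha\ge h^\alpha .
$$

For $1/R<h\le\bar h$, the variables $\varepsilon/h+\zeta$ are uniformly tight by (B1). Hence $d_H(f_h,f_h(\cdot+R_1h))\ge1$ for a constant $R_1$, and $h\sqrt{I_h}\ge2/R_1$. $\square$

**Proof of Proposition 3.** If $\alpha=1$, then (B3) and Fatou's lemma give $I\le4(L^\circ)^2$. The two-point argument in Theorem 2(i) then applies at $\beta^\circ$. Assume from now on that $\alpha<1$.

Let $W_*$ be an entry of $W$ with bounded density, scaled so that $|w_*|\le1$ on $\mathcal W$. If there is none, put $W_*=0$. Let $h=2^{-j_0}$ be such that $h^\alpha$ is a small multiple of $\varrho_n$, up to a factor 2. Then

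$$
h\to0,\qquad nh^{2\alpha}\to\infty,\qquad nh^{2\alpha+1}\le1. \tag{A1.5}
$$

***Step 1. A prior on the coefficient curve.*** Let $\tilde f$ be given by Lemma 4(ii) for $\beta^\circ$ and $k=1/h$. For $j\ge1$, put $h_j=2^{-j}h$ and $M_j=h_j^{2\alpha}$. We construct

$$
f=\Big(1-\sum_jM_j\Big)\tilde f+\sum_{j\ge1}f_j ,
$$

where $f_j$ has mass $M_j$ and is rough at scale $h_j$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $[0.1,0.9]$ and equal to 1 on $[0.2,0.8]$. Fix a smooth nonzero $\omega$ supported in $[1/4,3/4]$, with $|\omega|\le1/2$ and $\int\omega=0$.

Take consecutive intervals $E_j$ of length $j^{-2}$, starting one unit to the right of the supports of all the $\tilde f(\cdot\mid w)$. On $E_j$, start from $\mu_j\chi^2$, with the argument of $\chi$ rescaled to $E_j$ and $\mu_j$ chosen to give mass $M_j$.

Divide the middle half of $E_j$ into $k_j=\lceil nM_j\rceil$ *blocks* of length $\ell_j=j^{-2}/(2k_j)$. Each has mass at most $1/n$. By (A1.5), $\ell_j\ge ch_j$. Put $R_j=\lceil\ell_j/h_j\rceil\asymp\ell_j/h_j$. Rescale each block to $[0,1]$ and modify it, independently of the others, in two ways.

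1. Divide $[1/4,3/4]$ into $R_j$ equal *stripes*. On stripe $s$, multiply the density by $1+\eta_s\omega_s$. Here $\omega_s$ is $\omega$ rescaled to the stripe, and the $\eta_s$ are independent symmetric signs.
2. Push the result forward by $x\mapsto x+w_*T\chi(x)$. Here $T$ is uniform on $[-c_1,c_1]$, and $c_1\sup|\chi^{(1)}|\le1/2$.

This defines $f_j$. On the block it equals

$$
\mu_j\,\Lambda_T(x,w)\Big\{1+\sum_s\eta_s\,\omega_s(x-w_*T)\Big\}, \tag{A1.6}
$$

where $\Lambda_T$ is the derivative of the inverse map. It lies in $[2/3,2]$, has bounded derivative, and equals 1 outside $[0.1,0.9]$.

The maps in the second modification are increasing and linear in $w$, with derivatives in $[1/2,3/2]$. All masses are free of $w$. Hence $f$ has linear conditional quantiles. It satisfies (B1) and (B2) with a constant $L$, the unit gap ensuring (B2) across the two parts. Also $d_H(f,f^\circ)\le Ch^\alpha\le r$.

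***Step 2. The prior satisfies (B3).*** The function $\sqrt{f_j}$ has $L^2$ norm $h_j^\alpha$, and its derivative has $L^2$ norm at most $Ch_j^{\alpha-1}$. Hence

$$
d_H(f,f(\cdot+\delta))\le C\min(\delta h^{\alpha-1},\ \delta^\alpha+h^\alpha)+C\sum_jh_j^\alpha\min(1,\delta/h_j)\le C\delta^\alpha .
$$

The stripes in $E_j$ have width of order $h_j$. For $\delta\le ch$, choose $j$ so that the ratio $v$ of $\delta$ to this width lies in a fixed interval $[c_2,1/4]$. The integral

$$
\int_0^{1-v}\Big(\sqrt{1\pm\omega(x+v)}-\sqrt{1\pm\omega(x)}\Big)^2dx
$$

is continuous in $v$. It is positive, since otherwise $\omega$ would be $v$-periodic on $[0,1]$ and hence zero. It is therefore bounded below. Summing over the stripes gives $d_H^2(f,f(\cdot+\delta))\ge cM_j\ge c\delta^{2\alpha}$.

For $Ch\le\delta\le1$, the lower bound follows from that for $f^\circ$ and from $d_H(f,f^\circ)\le Ch^\alpha$. For the remaining $\delta\asymp h$, it follows from $d_H(f,f(\cdot+R\delta))\le R\,d_H(f,f(\cdot+\delta))$ with a large fixed integer $R$. The prior is thus supported on $\mathcal B_r(\beta^\circ;\alpha,L)$ for a constant $L$.

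***Step 3. Reduction to blocks.*** We compare $\theta_0=0$ with $\theta_0=(\delta,0,\dots,0)'$, where $\delta=c_3n^{-1/2}h^{1-\alpha}=o(h)$. Replace the sample size by a Poisson variable with mean $2n$, which exceeds $n$ with probability tending to one. Reveal the component of $f$ from which each observation came. Under the prior mixture, the components are independent, so the total squared Hellinger distance is at most the sum of theirs.

For Poisson processes, this distance is at most the squared $L^2$ distance between the square roots of the intensities. The component $\tilde f$ therefore contributes at most $Cn\delta^2h^{2\alpha-2}=Cc_3^2$.

Component $j$ is empty with probability $\exp(-2nM_j)$ under both hypotheses, so it contributes at most $4nM_j$. Choose $c_4$ so small that the components with $nM_j<c_4$ contribute at most $1/32$ in total. For the others, (A1.5) gives

$$
k_j\le Cnh^{2\alpha}2^{-2\alpha j},\qquad \ell_j\ge c\,h\,j^{-2}2^{2\alpha j}\ge ch . \tag{A1.7}
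$$

In particular $\delta\le\ell_j/10$ for large $n$. The modifications of a block then remain inside it after any shift of size at most $\delta$. Hence the observations with $Y$ in different blocks, and those outside the blocks, form independent processes. The latter do not involve the prior and contribute at most $CnM_j\delta^2j^4\le Ck_j\delta^2/\ell_j^2$.

***Step 4. One block.*** Drop the index $j$. The number $q$ of points in the block is Poisson with mean at most 2, and its law depends neither on the hypothesis nor on $(T,\eta)$. Let the first slope be $u\ell$, with $0\le u\le\delta/\ell$. Given $q$, the covariates and rescaled responses $(X_i,x_i)$ have density

$$
p_u=\mathbb E_{T,\eta}\prod_{i\le q}\Lambda_T(x_i-uZ_{i1},W_i)\Big\{1+\sum_s\eta_s\,\omega_s(x_i-uZ_{i1}-W_{*i}T)\Big\}\ \ge\ 3^{-q}
$$

with respect to the $q$-fold product of the law of $X$ and $\mathcal U[0,1]$.

Say that two points *collide* if their values of $x_i-uZ_{i1}-W_{*i}T$ differ by at most $1/R$. If no pair collides, no two points share a stripe. The average over $\eta$ of the product of the braces is then identically 1 near $u$. In every case the derivative of the integrand is at most $C^qR$. Therefore

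$$
|\partial_up_u|\le C^q\Big\{1+R\sum_{i<l}\mathbb P_T(i\text{ and }l\text{ collide})\Big\}.
$$

The square of the probability on the right is the probability of colliding under both $T$ and an independent copy $\widetilde T$. This requires $|(T-\widetilde T)(W_{*i}-W_{*l})|\le2/R$. Call the probability of the latter event $\pi(R)$. It also confines $x_i$ to an interval of length $2/R$. Hence

$$
\int\frac{(\partial_up_u)^2}{p_u}\le C^q\{1+R\pi(R)\}.
$$

Integrate $\partial_u\sqrt{p_u}$ over $u$ and average over $q$. The block contributes at most $C(\delta/\ell)^2\{1+R\pi(R)\}$ to the squared Hellinger distance.

***Step 5. Summation.*** If $W_*$ has a bounded density, then

$$
\pi(R)\le\mathbb E\min\{1,\ C/(R|T-\widetilde T|)\}\le C\log(2R)/R .
$$

Since $R_j\le C2^j\ell_j/h$ and $\ell_j\ge ch$, we have $\ell_j^{-2}\log(2R_j)\le Cjh^{-2}$. By (A1.7), the remaining components contribute at most

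$$
C\delta^2\sum_jk_j\ell_j^{-2}\log(2R_j)\le Cn\delta^2h^{2\alpha-2}\sum_jj\,2^{-2\alpha j}\le Cc_3^2 .
$$

If instead $\alpha>1/4$, use $\pi(R)\le1$. The contribution is then at most

$$
C\delta^2\sum_j\frac{k_j}{\ell_jh_j}\le Cn\delta^2h^{2\alpha-2}\sum_jj^2\,2^{(1-4\alpha)j}\le Cc_3^2 .
$$

For small $c_3$, the total squared Hellinger distance is at most $1/16$. The two mixtures are then within $1/4$ in total variation. Any estimator therefore errs by at least $\delta/2$ with probability at least $3/8-o(1)$ under one of them. Since $\delta\asymp n^{-1/2}\varrho_n^{1/\alpha-1}$, the Proposition follows. $\square$

## Appendix 2. Proofs of intermediary Lemmas

**Proof of Lemma 1.** By scaling, take $h=1$, and drop $w$. Since $\kappa(v)\asymp(1+|v|)^{-4}$, every density $g$ satisfies

$$
g_1(y+v)\le C(1+|v|)^4g_1(y). \tag{A2.1}
$$

(i) Jensen's inequality and (A2.1) for $f$ give $\mathbb E\bar\psi^2\le C\sigma^2$. Also $\bar\psi(y+v)\le2^6\bar\psi(y)$ for $|v|\le1$. It remains to show that $|\psi|\le C$ and $|\psi^{(i)}|\le C\bar\psi$.

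An endpoint probe is bounded and has $|\psi^{(i)}|\le C|\psi|$. It satisfies $|\psi|\le C\bar\psi$ because $|\psi|$ is monotone.

For a score probe, note that

$$
\frac{v-\sin v}{v^3}=\frac14\int_{-1}^1(1-|t|)^2\cos(tv)\,dt .
$$

The Fourier transform of $\kappa$ is thus supported in $[-2,2]$, and $\kappa=\kappa*\Phi$ for a Schwartz function $\Phi$. Hence $g_1^{(1)}=g_1*\Phi^{(1)}$ and $g_1^{(i+1)}=(\psi g_1)*\Phi^{(i)}$. With (A2.1), these identities give $|\psi|\le C$ and $|g_1^{(i+1)}|/g_1\le C\bar\psi\le C$. Each $\psi^{(i)}$ is a polynomial without constant term in these ratios, which proves (i). The same argument gives $|\kappa^{(1)}|\le C\kappa$.

(ii) A related inequality for Gaussian smoothing, with logarithmic factors, is in Jiang & Zhang (2009). Let $Q=\kappa*(\sqrt f-\sqrt g)^2$. Since $g_1^{(1)}=\psi g_1$,

$$
f_1(y)\{s_1(y)-\psi(y)\}=\int\{\kappa^{(1)}(y-x)-\psi(y)\kappa(y-x)\}\{f(x)-g(x)\}\,dx .
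$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $CQ(f_1+g_1)$. Thus $f_1(s_1-\psi)^2\le CQ$ where $g_1\le4f_1$. Elsewhere, both scores are bounded, so

$$
f_1(s_1-\psi)^2\le Cf_1\le C(\sqrt{g_1}-\sqrt{f_1})^2\le CQ .
$$

Integrate over $y$ and $w$. $\square$

**Proof of Lemma 2.** For any $\xi=(\xi_1,\dots,\xi_N)'$,

$$
\sum_i\widehat Z_i\xi_i=\sum_iV_i\xi_i-\sum_{i\ne k}P_{ik}V_k\xi_i+\sum_i(m-Pm)_i\,\xi_i . \tag{A2.2}
$$

On $\Omega$ the last term has norm at most $\|\xi\|$. In case (ii), the $V_k$ are independent and centred given all the $(\varepsilon_i,W_i,\zeta_i)$. The first two terms then have conditional second moment at most $C\|\xi-P'\xi\|^2\le C\|\xi\|^2$ on $\Omega$. This proves (ii).

For (i), let $\xi_i$ be a function of $(Y_i,X_i,\zeta_i)$ with $|\xi_i|\le C$ and $\mathbb E\xi_i^2\le C\sigma^2$. By Bernstein's inequality, the centred sums of $\xi_i$ and of $V_i\xi_i$ have $L^q$ norm at most $C(\sigma\sqrt{qN}+q)$. The same inequality, applied to $\xi_i^2$, shows that $\|\xi\|$ has $L^q$ norm at most $C(\sigma\sqrt N+\sqrt q)$.

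For the middle term of (A2.2), condition on the $W_i$ and use decoupling (de la Peña & Giné, 1999, Theorem 3.1.1). It states that, for independent $O_i$ with independent copies $\widetilde O_i$, the $L^q$ norm of $\sum_{i\ne k}F_{ik}(O_i,O_k)$ is at most a universal constant times that of $\sum_{i\ne k}F_{ik}(O_i,\widetilde O_k)$. Given $\xi$, the decoupled sum $\sum_k\widetilde V_k(P'\xi)_k$ has $L^q$ norm at most $C\sqrt q\,\|\xi\|$ on $\Omega$, by Hoeffding's inequality. Altogether,

$$
\Big\|\Big(\frac1N\sum_i\widehat Z_i\xi_i-\mathbb E[V\xi_1]\Big)\mathbb I_\Omega\Big\|_{L^q}\le C\big(\sigma\sqrt{q/N}+q/N\big),
$$

and the same bound holds without the factors $\widehat Z_i$ and $V$.

Now write $t=\theta_0+hu$ with $\|u\|\le1$. By Lemma 1(i), these bounds apply to each of the four deviations in $\Delta$, and to all their derivatives in $u$ up to order $p$. Sobolev's inequality on the unit ball of $\mathbb R^p$ states that $\sup|F|\le C\sum_{|\gamma|\le p}\int|\partial^\gamma F|$. Together with Minkowski's inequality, it gives (i). $\square$

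**Construction of the dictionary.** The dictionary has three parts, distinguished by the first entry of the label. The first is the optional guess. The second consists of the conditional densities that are rational step functions on finitely many rational boxes in $(y,w)$, in any enumeration. These are dense for $d_H$, whatever the law of $W$.

For the third part, fix $w_0\in\mathcal W$. An *$(L,k)$-histogram* is given by vectors $b_j\in\mathbb R^d$ and probabilities $p_j$ summing to one, for $j\in\mathbb Z$. With $\gamma_j=k(b_j-b_{j-1})$, we require

$$
w_0'\gamma_j=1,\qquad L^{-1}\le w'\gamma_j\le L\quad(w\in\mathcal W). \tag{A2.3}
$$

For $|j|>Lk$, we also require $p_j=0$ and $\gamma_j=(1,0,\dots,0)'$. The histogram spreads mass $p_j$ uniformly over the cell $C_j(w)=(w'b_{j-1},w'b_j]$. Put

$$
q_j=\sqrt{kp_j},\qquad v_j=q_j\gamma_j,\qquad \phi_j(w)=q_j(w'\gamma_j)^{-1/2},
$$

so that $\phi_j(w)^2$ is its height on that cell.

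Its label at precision $l\in\mathbb N$ lists $L,k,l$ and $\lfloor kb_0\rfloor$, followed by the increments of $\lfloor kb_j\rfloor$ and $\lfloor2^lv_j\rfloor$ for $|j|\le Lk$. Floors are taken entry by entry. The dictionary contains one histogram for each label that occurs. This construction depends only on $\mathcal W$.

**Proof of Lemma 4.** By (B2), and because $\mathcal W$ spans $\mathbb R^d$, we can write $\beta(\tau)=b(w_0'\beta(\tau))$ for a Lipschitz function $b$. Extend $b$ to $\mathbb R$ by continuity, linearly across gaps, and with derivative $(1,0,\dots,0)'$ beyond the two ends. Then $w_0'b(y)=y$, and all difference quotients of $w'b$ lie in $[1/L,L]$.

Take $b_j=b(j/k)$, and let $p_j$ be the probability that $w_0'\beta(U)\in((j-1)/k,j/k]$. These define an $(L,k)$-histogram, and $\phi_j(w)^2$ is the mean of $f(\cdot\mid w)$ over $C_j(w)$.

By the triangle inequality in $L^2(C_j)$, for every $y$,

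$$
\big(\sqrt{f(y)}-\phi_j\big)^2\le Lk\int_{C_j}\big(\sqrt{f(y)}-\sqrt{f(x)}\big)^2dx .
$$

Let $C_j^+$ be the neighbourhood of $C_j$ of radius $C_3/k$, for a large fixed $C_3$. Integrating over $y\in C_j^+$, summing over $j$ and using (B3) gives

$$
\mathbb E\sum_j\int_{C_j^+(W)}\big(\sqrt f-\phi_j\big)^2\le Lk\int_{|v|\le C/k}d_H^2(f,f(\cdot+v))\,dv\le Ck^{-2\alpha}. \tag{A2.4}
$$

Next, let $q,\tilde q\ge0$, and let $\gamma,\tilde\gamma$ satisfy (A2.3). We claim that

$$
\mathbb E\big\{q(W'\gamma)^{-1/2}-\tilde q(W'\tilde\gamma)^{-1/2}\big\}^2\asymp\|q\gamma-\tilde q\tilde\gamma\|^2. \tag{A2.5}
$$

By homogeneity and symmetry, take $q=1\ge\tilde q$. If $\tilde q\le1/(2L)$, both sides are of order 1. Otherwise both terms in braces are of order 1, and their difference is comparable to $|W'(\gamma-\tilde\gamma/\tilde q^2)|$. Since $\mathbb E[WW']$ is nonsingular, the left side is then of order $\|\gamma-\tilde\gamma/\tilde q^2\|^2$. Because $w_0'\gamma=w_0'\tilde\gamma=1$, both $\|\gamma-\tilde\gamma/\tilde q^2\|$ and $\|\gamma-\tilde q\tilde\gamma\|$ are of order $1-\tilde q+\|\gamma-\tilde\gamma\|$. This proves (A2.5).

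Since $C_{j+1}\subset C_j^+\cap C_{j+1}^+$, (A2.4) and (A2.5) imply

$$
\frac1k\sum_j\|v_{j+1}-v_j\|^2\le Ck^{-2\alpha}. \tag{A2.6}
$$

(i) Choose $l$ with $2^{-l}\asymp k^{-\alpha}$. We have $\|b_0\|\le C$, and the increments of $\lfloor kb_j\rfloor$ are bounded. By (A2.6), the squared increments of $\lfloor2^lv_j\rfloor$ sum to at most $Ck$. The label therefore has weight at most $Ck$.

Let $g\in\mathcal G$ have this label. Its $j$th cell lies in $C_j^+$, and its $j$th vector differs from $v_j$ by at most $Ck^{-\alpha}$. Both vectors vanish for $|j|>Lk$. Summing over the cells of $g$ and using (A2.4) and (A2.5) gives $d_H^2(f,g)\le Ck^{-2\alpha}$.

(ii) Let $\tilde q(\cdot)$ and $\tilde\gamma(\cdot)$ interpolate linearly the values $q_j$ and $\gamma_j$ at the points $y_j=(j-\frac12)/k$. Let $\tilde b$ be the primitive of $\tilde\gamma$ with $\tilde b(y_0)=(b_{-1}+b_0)/2$. Then $\tilde b(y_j)=(b_{j-1}+b_j)/2$ for every $j$. Define $\phi$ by

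$$
\phi\big(w'\tilde b(y)\mid w\big)=\tilde q(y)\,\{w'\tilde\gamma(y)\}^{-1/2}.
$$

Then $\int\phi^2=\int\tilde q^2=:\mu^2$, which is free of $w$ and at least $2/3$. Thus $\tilde f=\phi^2/\mu^2$ is the density of $w'\tilde b(\xi)$, where $\xi$ has density $\tilde q^2/\mu^2$. It has linear conditional quantiles, and satisfies (B1) and (B2) with a constant $C$.

Since $q_j=w_0'v_j$,

$$
|q_{j+1}-q_j|+\max(q_j,q_{j+1})\|\gamma_{j+1}-\gamma_j\|\le C\|v_{j+1}-v_j\| .
$$

The image of $[y_j,y_{j+1}]$ under $w'\tilde b$ lies in $C_j^+(w)$. On that image, therefore,

$$
|\phi^{(1)}|\le Ck\|v_{j+1}-v_j\|,\qquad |\phi-\phi_j|\le C\|v_{j+1}-v_j\| .
$$

By (A2.4) and (A2.6), $\int(\phi^{(1)})^2\le Ck^{2-2\alpha}$ for every $w$, and $\mathbb E\int(\phi-\sqrt f)^2\le Ck^{-2\alpha}$. The latter also gives $|\mu-1|\le Ck^{-\alpha}$. Both claims about $\tilde f$ follow. $\square$
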